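# Exception-Tolerant Abduction Faster Than Polynomial Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Juba showed how to abduce $k$-DNF explanations over $n$ attributes from random examples, at the price of an exception rate $O(n^k)$ times that of the best explanation. We study how much time suffices to remove this blow-up. For any fixed $k$ and any distribution, we match the plausibility and the exception rate of the best $k$-DNF, up to inverse-polynomial relative error, in time $\exp(\tilde O(n^{k/(k+2)}))$. More generally, a blow-up of $\alpha\le n^{k/2}$ is attainable in time $\exp(\tilde O((n^k/\alpha^2)^{1/(k+2)}))$. The explanations we return need not be $k$-DNFs. The same construction agnostically learns $k$-DNFs in time $\exp(\tilde O(n^{k/(k+2)}))$. For every $k\ge2$, the best published exponent for this problem was $k/(k+1)$, obtained by polynomial regression.

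## 1 Introduction

To abduce is to propose a condition that would account for something observed. An operator who sees that a backup has failed might propose that the disk was full, or that the network was down while the server was rebooting. Such a proposal is useful if the condition arises reasonably often and is nearly always accompanied by a failure. We cannot usually demand that it is *always* so accompanied, since real domains have exceptions.

Juba (2016) formulated this task as a problem of learning from examples, and gave a polynomial-time algorithm for $k$-DNF explanations. If some $k$-DNF has exception rate $\epsilon$, his algorithm finds one with exception rate $O(n^k\epsilon)$. Zhang, Mathew, and Juba (2017) reduced the blow-up to $\tilde O(n^{k/2})$. Ratios of roughly $n^{k/3}$ are known for the corresponding agnostic learning and covering problems (Awasthi, Blum, and Sheffet 2010; Chlamtáč, Makarychev, and Vakilian 2023). None of these guarantees says anything when $\epsilon$ is a small constant and $n$ is large.

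Two approaches from agnostic learning spend more time to obtain a smaller loss. The first is polynomial regression (Kalai et al. 2008). Every $k$-DNF has approximate degree $O(n^{k/(k+1)})$ (Ambainis 2007; Childs and Eisenberg 2005; Sherstov 2020), so regression achieves nearly optimal error in time $\exp(\tilde O(n^{k/(k+1)}))$. Chen et al. (2026) recently improved how this degree bound depends on $k$, with the same power of $n$.

The second approach adapts to the distribution. Diakonikolas, Kane, and Ren (2025) and Chen, Patel, and Servedio (2025) agnostically learn disjunctions of $N$ variables in time $\exp(\tilde O(N^{1/3}))$. The former also obtain ratio $\alpha$ in time $\exp(\tilde O((N/\alpha^2)^{1/3}))$. For $k$-DNFs we must take $N\approx n^k$, so at $\alpha=1$ this only ties regression when $k=2$ and gives nothing when $k\ge3$.

### Our Results

We obtain blow-up $\alpha\le n^{k/2}$ in time $\exp(\tilde O((n^k/\alpha^2)^{1/(k+2)}))$, where $\tilde O$ hides powers of $\log n$. For every $k\ge2$, this improves on the bounds above throughout the range $1\le\alpha\le n^{k/3-\Omega(1)}$. At $\alpha=1$, the power of $n$ in the exponent changes as follows.

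| Width | 2 | 3 | 4 | $k$ |
|---|---|---|---|---|
| Earlier work | 2/3 | 3/4 | 4/5 | $k/(k+1)$ |
| This work | 1/2 | 3/5 | 2/3 | $k/(k+2)$ |

Thus width $2k$ now costs what width $k$ cost before. We do not improve the blow-up attainable in polynomial time.

Several of our ingredients are borrowed. We detect satisfied terms by applying a Chebyshev polynomial to a killed random walk, as Chen et al. (2026) do following Szegedy (2004). We dispose of frequently satisfied terms by naming a few of them, as in the statistical query algorithm of Diakonikolas et al. Related two-phase protocols for set disjointness are due to Babai, Frankl, and Simon (1986) and Bottesch, Gavinsky, and Klauck (2015).

The new step, Lemma 4, shows that these two methods complement each other at every width. After a little conditioning, terms that the walk has trouble finding must be frequently satisfied. Its proof uses the entropy "pinning" argument (Montanari 2008; Raghavendra and Tan 2012), and its statement was suggested by the hypergraph container method (Balogh, Morris, and Samotij 2015; Saxton and Thomason 2015).

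## 2 Exception-Tolerant Abduction for $k$-DNF Explanations

We fix $k\ge1$ and allow constants to depend on it. An example is a pair $(x,c)$ drawn from an arbitrary distribution $D$. Here $x\in\{0,1\}^n$ lists the attributes that an explanation may use, and $c\in\{0,1\}$ is the value of the query.

**Definition 1 (Abduction with blow-up $\alpha$)** *We are given examples from $D$ and rational parameters $\alpha\ge1$ and $\epsilon,\mu,\gamma,\delta\in(0,1)$. Suppose that $h^*$ in the class $\mathcal H$ has $\Pr[h^*]\ge\mu$ and $\Pr[\neg c\mid h^*]\le\epsilon$. With probability $1-\delta$, we must return a circuit $h(x)$ such that*

1. $\Pr[c\mid h]\ge1-(\alpha+\gamma)\epsilon$, *and*
2. $\Pr[h]\ge(1-\gamma)\Pr[h^*]$.

**Theorem 2** *Abduction with blow-up $\alpha$ for $k$-DNFs can be solved in time*
$$\exp\left(\Big(1+(n^k/\alpha^2)^{1/(k+2)}\Big)\log^{O(1)}\frac{2n}{\gamma\epsilon\mu}\right)\cdot\log^{O(1)}\frac2\delta .$$
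*For $\alpha=1$, the same holds for $k$-CNFs.*

### Remarks on the Definition

This is the improper version of the task, and the circuit may be as large as the running time permits. At $\alpha=1$, Theorem 2 covers conjunctions. A polynomial-time version would therefore PAC-learn DNF in polynomial time (Juba 2016, Theorem 5).

### An Algorithm from Approximating Features

Our algorithm solves linear programs over features that depend on the examples. For a sufficiently large constant $C$, put
$$W=\exp\left(\Big(1+(n^k/\lambda^2)^{1/(k+2)}\Big)\log^C(2n/\xi)\right).$$
We prove the following in Section 4.

**Theorem 3** *For every $n$, $\lambda\ge1$, and $\xi\in(0,1/2)$, there is a family of at most $2^W$ lists, each consisting of at most $W$ functions $\{0,1\}^n\to\mathbb Q$ and including the constant $1$, with the following property. Given an explicit distribution $\nu$ on $\{0,1\}^n$, we can select a list whose span contains, for every $k$-DNF $f$, a function $g\ge0$ with*
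$$\mathbb E_\nu[g]\le\lambda\,\mathbb E_\nu[f]\qquad\text{and}\qquad\mathbb E_\nu[(f-g)_+]\le\xi .$$
*If $\lambda=1$, then also $g\le f$ everywhere. Selecting the list and evaluating its functions take time polynomial in $W$ and the description length of $\nu$.*

We may assume $\alpha\epsilon\le1$, since otherwise $h\equiv1$ solves the task. Let $\xi=\gamma\epsilon\mu/(18\alpha)$, and let $q$ be the power of two in $[1/\xi,2/\xi)$. A *hash* is a uniformly random affine map $u:\mathbb F_2^n\to\mathbb F_2^{\log_2q}$, with its values read as elements of $\{0,1/q,\dots,(q-1)/q\}$. These values are uniform and pairwise independent. We write $\hat{\mathbb E}$ for the average over the $m$ examples.

> **Algorithm 1: Abduction by linear programming**
>
> 1. Give each example weight $w=\epsilon$ if $c=1$ and $w=1$ if $c=0$. Let $\nu$ be the resulting distribution of $x$. Let $V$ be the span given by Theorem 3 with $\lambda=(\alpha+1)/2$ and accuracy $\epsilon\xi$.
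> 2. Call a point *heavy* if it occurs in more than $\xi^2m$ examples. For each pair of integers $(a,b)$, find by dynamic programming a set $H$ of heavy points, if one exists, that accounts for exactly $a$ examples, of which exactly $b$ have $c=0$.
> 3. For each such $H$ and for $g\in V$, let $\bar g$ equal $\mathbf 1_H$ on heavy points and $g$ elsewhere. Maximize $\hat{\mathbb E}[z]$ over $g\in V$ and numbers $z(x)$, subject to $\bar g\ge0$ and $z\le\min(1,\bar g)$ on the examples, and
> $$\hat{\mathbb E}[(1-c)\bar g]\le\alpha\epsilon\,\hat{\mathbb E}[z]+4\alpha\xi .$$
> 4. For each feasible program, draw $\lceil\log_2(2/\delta)\rceil$ hashes $u$. Use the optimal solution to form the candidates $h(x)=\mathbf 1[\bar g(x)>u(x)]$.
> 5. Among the candidates with $\hat{\mathbb E}[(1-c)h]\le\alpha\epsilon\,\hat{\mathbb E}[h]+7\alpha\xi$, return one that maximizes $\hat{\mathbb E}[h]$.

**Proof of Theorem 2:** Let $W$ be the bound for the parameters of step 1. Once the list, the heavy points, $H$, and $u$ are fixed, the possible candidates form a class of VC-dimension at most $W+1$. There are $2^{\mathrm{poly}(W)}$ ways to fix these. By uniform convergence (Vapnik and Chervonenkis 1971), $m=\mathrm{poly}(W,\log(2/\delta))$ examples suffice for the following to hold with probability $1-\delta/2$: for $h^*$ and for every possible candidate $h$, the empirical values of $\Pr[h]$ and $\Pr[h\wedge\neg c]$ are within $\xi$ of the true ones. We assume this from now on. The running time is polynomial in $W$ and $m$.

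Write $f=h^*$, and take $g$ from Theorem 3. Since $\epsilon\le w\le1$ and $\hat{\mathbb E}[wf]\le2\epsilon\Pr[f]+2\xi$, we have
$$\hat{\mathbb E}[(f-g)_+]\le\xi,\qquad
\hat{\mathbb E}[w(g-f)_+]\le(\lambda-1)\hat{\mathbb E}[wf]+\xi\le(\alpha-1)\epsilon\Pr[f]+\alpha\xi. \tag{1}$$
If $f$ is a $k$-CNF and $\alpha=1$, we instead apply Theorem 3 to $1-f$ and subtract the result from $1$. This gives $g\ge f$, and (1) again holds.

Consider the set $H$ with the same counts $(a,b)$ as the set of heavy points satisfying $f$. With $z=\min(1,\bar g)$, (1) gives
$$\hat{\mathbb E}[z]\ge\Pr[f]-2\xi,\qquad \hat{\mathbb E}[(1-c)\bar g]\le\alpha\epsilon\Pr[f]+(\alpha+1)\xi .$$
So this program is feasible, and its value is at least $\Pr[f]-2\xi$.

Now let $\bar g,z$ be its optimal solution. On each example, the expectation of $h(x)$ over $u$ lies between $z(x)$ and $\bar g(x)+\xi$. On heavy points $h$ does not depend on $u$, so $\hat{\mathbb E}[h]$ and $\hat{\mathbb E}[(1-c)h]$ each have variance at most $\xi^2/4$. By Chebyshev's inequality, with probability at least $1/2$,
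$$\hat{\mathbb E}[h]\ge\hat{\mathbb E}[z]-\xi\qquad\text{and}\qquad\hat{\mathbb E}[(1-c)h]\le\hat{\mathbb E}[(1-c)\bar g]+2\xi .$$
Such a candidate passes the test in step 5, and one is drawn except with probability $\delta/2$. The returned $h$ therefore satisfies
$$\Pr[h]\ge\Pr[f]-4\xi\ge(1-\gamma/2)\Pr[f]\ge\mu/2$$
and $\Pr[h\wedge\neg c]\le\alpha\epsilon\Pr[h]+9\alpha\xi$. Dividing gives $\Pr[\neg c\mid h]\le(\alpha+\gamma)\epsilon$. ■

## 3 Terms That Are Hard to Find Are Frequent

Let $\Sigma$ be the set of $2n$ literals. For a tuple $e$ of literals, $x\models e$ means that $x$ satisfies all of them. For a nonempty set $I$ of positions, $e_I$ is the corresponding subtuple, and $\pi_I$ is the corresponding marginal of a distribution $\pi$. A *pattern* is an element of $\Sigma^k$. By repeating literals, we can write every $k$-DNF as a disjunction of patterns.

For intuition, suppose each attribute is independently true with probability $p$, and we sample $s$ of the true attributes. A given satisfied term of $k$ positive literals lies in the sample with probability about $(s/pn)^k$. The same term is satisfied with probability $p^k$. The product of these numbers is $(s/n)^k$, whatever $p$ may be. The next lemma recovers this trade-off for arbitrary distributions. In it, $B$ stands for the chance of assembling a tuple from sampled pieces.

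Put $K=k2^k$ and $M=\lceil128K^2k^{2k+3}\ln(2n)\rceil$.

**Lemma 4** *Let $1\le j\le k$ and $1\le s\le n$ be integers, and let $X$ be a random point of $\{0,1\}^n$. For each $x$ in its support, let $\pi^x$ be a distribution on tuples $e\in\Sigma^j$ with $x\models e$. Suppose that $\pi^x_I\le b_I/s$ pointwise for all $x$ and all nonempty $I\subseteq[j]$. Suppose also that $\prod_{I\in\mathcal P}b_I\le B$ for every partition $\mathcal P$ of $[j]$.*

*Choose $t$ uniformly from $\{0,\dots,M-1\}$, and let $\Pi$ consist of $tks$ independent draws from $\pi^X$. For each fixed tuple $e$, define $p_\Pi(e)=\Pr[X\models e\mid\Pi]$. If $e$ is one further draw from $\pi^X$, then with probability at least $1/2$,*
$$p_\Pi(e)\ge\frac1{4B}\left(\frac s{8kn}\right)^k .$$

We will use the following form of Marton's transportation inequality. Entropies and divergences are in nats.

**Theorem 5 (Marton 1986)** *Let $Q$ be a product distribution on $N$ finite coordinates, and let $P$ be any distribution on the same space. If changing one coordinate changes $\Phi$ by at most $a$, then*
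$$|\mathbb E_P\Phi-\mathbb E_Q\Phi|\le a\sqrt{N\cdot\mathrm{KL}(P\|Q)/2}.$$

**Proof of Lemma 4:** Let $\bar\pi$ be the law of a further draw given $\Pi$. Let $\Delta$ be the divergence of the joint law of $ks$ further draws, given $\Pi$, from $\bar\pi^{\otimes ks}$. We first bound $\Delta$ on average.

Let $\mathsf H_i$ be the entropy of draw $i+1$ given the first $i$ draws. By exchangeability, $k\ln(2n)\ge\mathsf H_0\ge\mathsf H_1\ge\dots\ge0$. The chain rule gives
$$\mathbb E[\Delta\mid t]=\sum_{i=0}^{ks-1}(\mathsf H_{tks}-\mathsf H_{tks+i})\le ks(\mathsf H_{tks}-\mathsf H_{(t+1)ks}).$$
Averaging over $t$, we obtain
$$\mathbb E[\Delta]\le k^2s\ln(2n)/M. \tag{2}$$

Now fix $\Pi$. For $e$ in the support of $\bar\pi$, let
$$\sigma(e)=\max_{\mathcal P}\prod_{I\in\mathcal P}s\,\bar\pi_I(e_I),$$
where $\mathcal P$ ranges over partitions of $[j]$, and assign to $e$ one maximizing partition. Call $e$ *deficient* if $p_\Pi(e)<\sigma(e)/(4B)$. Fix a partition $\{I_1,\dots,I_r\}$, let $F$ be the set of deficient tuples assigned to it, and put $\beta=\bar\pi(F)$. We claim that
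$$\beta\le4K\sqrt{k\Delta/(2s)}. \tag{3}$$

To prove this, form an $r\times s$ array $Y$ from $rs$ distinct further draws, projecting the draws in row $l$ onto $I_l$. Let $P$ be its law given $\Pi$, and let $Q$ be the product of the marginals of its entries. Then $\mathrm{KL}(P\|Q)\le\Delta$. Each $\mathbf i\in[s]^r$ selects one cell from each row, and the selected entries assemble into a tuple $Y_{\mathbf i}\in\Sigma^j$. Define
$$\psi(e)=\frac{\bar\pi(e)}{\prod_l\bar\pi_{I_l}(e_{I_l})}\ \text{ for }e\in F,\qquad\psi(e)=0\ \text{ otherwise}.$$
Then $\mathbb E_Q\psi(Y_{\mathbf i})=\beta$. The product $\prod_l\pi^X_{I_l}(e_{I_l})$ is at most $B/s^r$, and it vanishes unless $X\models e$. So for $e\in F$,
$$P[Y_{\mathbf i}=e]\le p_\Pi(e)B/s^r\le\tfrac14\prod_l\bar\pi_{I_l}(e_{I_l}).$$
Hence $\mathbb E_P\psi(Y_{\mathbf i})\le\beta/4$.

We next turn this gap into a gap for a function with bounded differences. Let $L\subseteq[r]$ be nonempty. Under $Q$, the expectation of $\psi(Y_{\mathbf i})$ given the selected entries $(y_l)_{l\in L}$ is
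$$\frac{\bar\pi\{e\in F:e_{I_l}=y_l\text{ for all }l\in L\}}{\prod_{l\in L}\bar\pi_{I_l}(y_l)}\le s^{|L|-1}. \tag{4}$$
Indeed, if the numerator is nonzero, then some $e\in F$ has these pieces. Merging the parts indexed by $L$ into one part $I$ cannot increase the product defining $\sigma(e)$. Thus $s\bar\pi_I(e_I)\le\prod_{l\in L}s\bar\pi_{I_l}(y_l)$, which implies (4).

If $\mathbf i$ and $\mathbf i'$ agree exactly on $L$, then $Y_{\mathbf i}$ and $Y_{\mathbf i'}$ are independent under $Q$ given their common entries. By (4), $\mathbb E_Q[\psi(Y_{\mathbf i})\psi(Y_{\mathbf i'})]\le s^{|L|-1}\beta$. Define the *load* $\Lambda$ of a cell to be the average of $\psi(Y_{\mathbf i})$ over the $s^{r-1}$ selections through it. For any $L$ containing the cell's row, at most an $s^{1-|L|}$ fraction of pairs of these selections agree exactly on $L$. Consequently $\mathbb E_Q\Lambda^2\le2^{r-1}\beta$.

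Let $\Phi(Y)$ be the maximum of $\sum_{\mathbf i}z_{\mathbf i}$ subject to two conditions: $0\le z_{\mathbf i}\le s^{-r}\psi(Y_{\mathbf i})$, and the $z_{\mathbf i}$ through any one cell sum to at most $K/s$. The first condition gives $\mathbb E_P\Phi\le\beta/4$.

We obtain a feasible solution by starting from $z_{\mathbf i}=s^{-r}\psi(Y_{\mathbf i})$ and zeroing all selections through cells of load greater than $K$. Under $Q$, the expected loss is at most
$$\sum_{\text{cells}}\frac{\mathbb E_Q\Lambda^2}{sK}\le\frac{r2^{r-1}\beta}K\le\frac\beta2 .$$
Thus $\mathbb E_Q\Phi\ge\beta/2$. Finally, when one entry of $Y$ changes, zeroing the selections through that cell restores feasibility, so $\Phi$ changes by at most $K/s$. Theorem 5 now gives $\beta/4\le K\sqrt{r\Delta/(2s)}$, proving (3).

There are at most $k^k$ partitions. By (2), (3), and Jensen's inequality, the further draw $e$ is deficient with probability at most
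$$4Kk^k\sqrt{k^3\ln(2n)/(2M)}\le1/4 .$$
Since there are $2n$ literals, each position $i$ has $\bar\pi_{\{i\}}(e_i)<1/(8kn)$ with probability at most $1/(4k)$. So with probability at least $1/2$, the tuple $e$ is not deficient and no position is of this kind. The partition into singletons then gives $\sigma(e)\ge(s/8kn)^j\ge(s/8kn)^k$. ■

## 4 Constructing the Features

### Detecting a Term by a Random Walk

The next lemma adapts the construction of Chen et al. (2026, Theorem 8). Their walk samples coordinates uniformly. We leave the sampling distribution as a variable, so that it can later depend on the example.

Call a sequence of patterns *marked* for $f$ if their literals together include all the literals of some term of $f$.

**Lemma 6** *Let $f$ be a $k$-DNF, $\ell$ a positive integer, $\lambda\ge1$, and $\rho,\xi\in(0,1/2]$. There is a polynomial $p_f$ in variables indexed by $\Sigma^k$, of degree $O(\ell+\sqrt{\ell/(\lambda\rho)}\log(1/\xi))$, such that for every distribution $\omega$ on patterns:*

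1. $0\le p_f(\omega)\le\lambda$;
2. $p_f(\omega)=0$ *if $\ell$ independent draws from $\omega$ are never marked;*
3. $p_f(\omega)\ge1-\xi$ *if they are marked with probability at least $\rho$.*

**Proof:** Consider the walk that starts from $\ell$ independent draws and repeatedly redraws a uniformly chosen one of them. Its transition operator $\Gamma$ is self-adjoint on $L^2(\omega^{\otimes\ell})$. It fixes constants, and on their orthogonal complement its eigenvalues lie in $[0,1-1/\ell]$. Let $\phi$ be the indicator of the unmarked states, and define $\Gamma_0y=\phi\,\Gamma(\phi y)$. This operator is self-adjoint with spectrum in $[0,1]$.

The quantity $\langle\phi,\Gamma_0^t\phi\rangle$ is the probability that the first $t+1$ states are all unmarked. These states involve $\ell+t$ draws. So this probability is a polynomial in $\omega$ of degree at most $\ell+t$, with coefficients that do not depend on $\omega$.

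Put $\eta=\rho/\ell$ and $d=\lceil\sqrt{2/(\lambda\eta)}\log_2(2/\xi)\rceil$. With $T_d$ the Chebyshev polynomial of degree $d$, define
$$\chi(z)=\left(\frac{T_d(z/(1-\eta))}{T_d(1/(1-\eta))}\right)^2,\qquad p_f(\omega)=\lambda\big(1-\langle\phi,\chi(\Gamma_0)\phi\rangle\big).$$
The degree of $p_f$ is at most $\ell+2d$. Since $\chi$ maps $[0,1]$ into $[0,1]$ and $\chi(1)=1$, the first two claims follow.

For the third, a unit vector $y$ supported on unmarked states has $(\mathbb Ey)^2\le1-\rho$ by Cauchy–Schwarz. Hence
$$\langle y,\Gamma y\rangle\le1-(1-(\mathbb Ey)^2)/\ell\le1-\eta .$$
The spectrum of $\Gamma_0$ thus lies in $[0,1-\eta]$, where $\chi\le T_d(1+\eta)^{-2}$. We use the standard estimate $T_d(1+\eta)\ge\max(2^{d\sqrt\eta-1},1+d^2\eta)$. If $\lambda\le2$, it gives $\chi\le\xi$ on this interval. If $\lambda>2$, it gives $\chi\le(1+2/\lambda)^{-1}\le1-1/\lambda$. In both cases $p_f(\omega)\ge1-\xi$. ■

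### Choosing the Sampling Distribution

We choose $\omega$ through a dialogue between an *observer*, who holds $x$, and an *explainer*, who holds $f$. The learner will have features for every possible transcript, so it need not know $f$. The parameters are
$$G=(\lceil k\log_2(2n)\rceil+1)^{2^k},\qquad s=\left\lceil\left(\frac{8(16kGn)^k}{\lambda^2}\right)^{1/(k+2)}\right\rceil,\qquad\theta=\frac1{\lambda s},$$
$$J=\left\lceil\log_2\frac{3(2n)^k}\xi\right\rceil,\qquad R_0=\lceil8GJ\ln(1+Jn^k)\rceil,\qquad R=R_0\left\lceil\log_2\frac3\xi\right\rceil .$$
Adding constant attributes if necessary, we may assume that $n$ exceeds a constant depending on $k$, so that $s\le n$.

Let $U$ be a set of patterns and let $e\in U$. For nonempty $I\subseteq[k]$, take the fraction of $U$ that agrees with $e$ on $I$, and round it down to a power of two, $\tau_I$. The vector $\tau=(\tau_I)$ is the *type* of $e$ in $U$. There are at most $G$ types. A type is *easy* if some partition $\mathcal P$ of $[k]$ satisfies
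$$\prod_{I\in\mathcal P}\min(1,s\tau_I)\ge\theta .$$

The dialogue consults a *table*, which assigns a set of patterns to each partial transcript. The observer privately maintains a set $U$. Initially it contains all $n^k$ patterns satisfied by $x$, each with no *strikes*.

> **One round of the dialogue**
>
> 1. The observer announces the most common type $\tau$ in $U$, breaking ties in a fixed order. Let $U'$ be the patterns of this type. If $\tau$ is easy, she deletes $U'$ from $U$ and skips to step 5.
> 2. Let $S=\{i:s\tau_{\{i\}}\ge1\}$. For each $i\in S$, she announces the set $\{e_i:e\in U'\}$. It has at most $1/\tau_{\{i\}}\le s$ elements.
> 3. She picks $t$ uniformly from $\{0,\dots,M-1\}$, draws $tks$ patterns independently and uniformly from $U'$, and announces their projections onto $[k]\setminus S$. Let $v$ be the transcript so far. Each pattern of $U$ in the table entry for $v$ receives a strike. Patterns with $J$ strikes are deleted.
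> 4. The explainer either *accepts outright* or announces at most $s$ patterns. In the second case, the observer says whether $x$ satisfies one of them, and *accepts* if it does. Either kind of acceptance ends the dialogue.
> 5. The observer says whether $U$ is empty. The dialogue ends if it is, or if $R$ rounds have been played.

For a fixed table, the observer's private state is determined by $x$ and the transcript. Let $a_v(x)$ be the probability that she makes the announcements in $v$ when the explainer's moves are those in $v$. If $v$ is complete and $a_v(x)>0$, let $\omega_{x,v}$ be the following distribution: choose one of the rounds of $v$ uniformly, and then choose a uniform element of $U$ as it stood at the start of that round.

Apply Lemma 6 with $\ell=ksR$, $\rho=2^{-k}\theta$, and accuracy $\xi/3$, and let $d^*$ be the resulting degree bound. Our features are the constant $1$ and the functions
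$$x\longmapsto a_v(x)\cdot\mathfrak m(\omega_{x,v}),$$
where $v$ is a complete transcript and $\mathfrak m$ is a monomial of degree at most $d^*$. Such a feature is $0$ when $a_v(x)=0$.

**Proof of Theorem 3:** A transcript has $O(Rs\log^2n)$ bits. Since $\lambda\rho=2^{-k}/s$, we have $d^*=O(sR\log(1/\xi))$. Both $G$ and $R$ are polylogarithmic in $n/\xi$. So there are at most $2^W$ tables, each giving at most $W$ features. Each feature can be evaluated by replaying its transcript.

We now select the table. For a partial transcript $v$, let $\nu_v$ be the distribution proportional to $\nu(x)a_v(x)$. We enter at $v$ the patterns $e$ with $\nu_v[x\models e]\ge2\theta$, leaving the entry empty if $\mathbb E_\nu[a_v]=0$. Because $a_v$ depends only on earlier entries, we can fill in the table in order of transcript length, within the stated time.

Fix a $k$-DNF $f$, and let the explainer play as follows at $v$. If $\nu_v[f]>1/\lambda$, he accepts outright. Otherwise he builds a list greedily: while some term $e$ of $f$ has
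$$\nu_v[x\models e\text{ and }x\text{ satisfies no listed term}]\ge\theta,$$
he adds $e$. The list has at most $1/(\lambda\theta)=s$ terms. Where $\nu_v$ is undefined, he announces the empty list. His moves are functions of the transcript. So when $x\sim\nu$, the law of $x$ given any transcript $v$ that arises is $\nu_v$.

*The dialogue rarely lasts $R$ rounds.* Suppose that $\tau$ is not easy, and condition on the transcript through step 2. Since $\theta\le1$, we have $S\ne[k]$. We apply Lemma 4 to the positions outside $S$, with $\pi^x$ the projection of the uniform distribution on $U'$. As $|U'|\ge|U|/G$, we may take $b_I=2Gs\tau_I$.

If $I$ is disjoint from $S$ and $i\in I$, then $s\tau_I\le s\tau_{\{i\}}<1$. Any partition of $[k]\setminus S$ extends to a partition of $[k]$ by adding the singletons of $S$. Since $\tau$ is not easy, the product of $s\tau_I$ over the original parts is below $\theta$. So we may take $B=(2G)^k\theta$.

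The literals announced in step 2 are true with conditional probability $1$. Lemma 4 therefore shows that, in expectation, at least half of the patterns $e\in U'$ have
$$\nu_v[x\models e]\ge\frac{s^k}{4(16kGn)^k\theta}\ge2\theta,$$
where the last inequality is our choice of $s$. All of these patterns receive a strike.

Let $\Psi$ be the sum, over $e\in U$, of $J$ minus the number of strikes of $e$. At the start of a round, $1\le\Psi\le J|U|\le GJ|U'|$. If a fraction $y$ of $U'$ is struck or deleted, then $\ln(1+\Psi)$ falls by at least $y|U'|/(1+\Psi)\ge y/(2GJ)$. Whether or not $\tau$ is easy, the expected fall in a round, given the preceding transcript, is thus at least $1/(4GJ)$.

The total fall never exceeds $\ln(1+Jn^k)$. Hence, given the transcript at the start of any round, the expected number of remaining rounds is at most $R_0/2$. By Markov's inequality, the next $R_0$ rounds are all played with conditional probability at most $1/2$. So all $R$ rounds are played with probability at most $\xi/3$.

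*Terms of $f$ are rarely lost to strikes.* Fix a term $e$ of $f$, and suppose that it is in the table entry for $v$. Given $v$ and $x\models e$, step 4 fails to produce an acceptance with probability at most $\theta/(2\theta)=1/2$, by the explainer's stopping rule. So, given $x\models e$, the dialogue survives $J$ such rounds with probability at most $2^{-J}$. By a union bound, the probability that no acceptance occurs and some term of $f$ receives $J$ strikes is at most $(2n)^k2^{-J}\le\xi/3$.

*The walk finds terms of easy type.* Suppose that a term $e$ of $f$ is deleted in step 1 of some round, and let $\mathcal P$ witness that its type is easy. That round has weight at least $1/R$ in $\omega_{x,v}$, where $v$ is now the complete transcript. Of $\ell$ draws from $\omega_{x,v}$, assign a separate group of $sR$ to each $I\in\mathcal P$. This group contains a pattern agreeing with $e$ on $I$ with probability at least
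$$1-(1-\tau_I/R)^{sR}\ge\tfrac12\min(1,s\tau_I).$$
The draws are therefore marked with probability at least $2^{-k}\theta=\rho$, and $p_f(\omega_{x,v})\ge1-\xi/3$.

*The approximator.* Give the dialogue value $1$ if it ends in acceptance and value $p_f(\omega_{x,v})$ otherwise. Let $g(x)\ge0$ be the expected value given $x$. Summing over the complete transcripts that follow the explainer's strategy expresses $g$ as a linear combination of our features.

Suppose that $f(x)=1$ and neither of the two rare events above occurs. Then either there is an acceptance, or $U$ becomes empty and a satisfied term of $f$ is deleted in step 1. In both cases the value is at least $1-\xi/3$. By convexity, $\mathbb E_\nu[(f-g)_+]\le\xi$.

Unless the explainer accepts outright, the value is at most $\lambda f(x)$. Indeed, it is always at most $\lambda$. If $f(x)=0$, then no listed term is satisfied and no sequence of patterns satisfied by $x$ is marked, so the value is $0$. If he does accept outright at $v$, the value is $1<\lambda\nu_v[f]$. Averaging over transcripts gives $\mathbb E_\nu[g]\le\lambda\mathbb E_\nu[f]$. When $\lambda=1$ he never accepts outright, so $g\le f$ everywhere. ■

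## 5 Applications to Supervised Learning

The features depend on the distribution but not on the formula being approximated. They can therefore replace monomials in other uses of polynomial regression.

**Corollary 7** *For fixed $k$, the following can be done under every distribution in time $\exp(\tilde O(n^{k/(k+2)}))$, with failure probability $1/\mathrm{poly}(n)$:*

1. *agnostically learning $k$-DNFs or $k$-CNFs to excess error $1/\mathrm{poly}(n)$;*
2. *PAC-learning polynomial-size depth-three AND/OR circuits of bottom fan-in $k$ to error $1/\mathrm{poly}(n)$.*

**Proof:** Let $c$ be the label. Take $V$ from Theorem 3 for the empirical distribution of $x$, with $\lambda=1$ and a sufficiently small $\xi=1/\mathrm{poly}(n)$. Our hypotheses will be thresholds of members of $V$. As in the proof of Theorem 2, $\mathrm{poly}(W)$ examples make all their empirical errors accurate to within $\xi$.

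For the first part, we follow Kalai et al. (2008). Minimize $\hat{\mathbb E}|g-c|$ over $g\in V$ with $0\le g\le1$ on the examples. The minimum exceeds the empirical error of the best formula by at most $\xi$. A uniformly random threshold in $[0,1]$ has expected empirical error $\hat{\mathbb E}|g-c|$, so the best threshold does at least as well.

For the second part, by negating if necessary, assume that the target is an OR of $r$ $k$-CNFs $f_i$. Theorem 3, applied to their complements, gives $g_i\in V$ with $g_i\ge f_i$ and $\hat{\mathbb E}[g_i-f_i]\le\xi$. Their sum $g$ satisfies $g\ge c$ on the examples and $\hat{\mathbb E}[(1-c)g]\le r\xi$. Linear programming finds some $g\in V$ with these two properties. Then $\mathbf 1[g\ge1]$ has empirical error at most $r\xi$. ■

Two questions remain. Our exponent still tends to $1$ as $k$ grows, and we do not know whether this is necessary. We also do not know whether the same running time is possible when the explanation must itself be a $k$-DNF.
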